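\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,microtype}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Sine}{\mathsf{Sine}}
\newcommand{\bn}{\mathbf n}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks[2]
\title[Low-temperature asymptotics for Sine beta]{Low-temperature asymptotics and spheroidal spacing bounds for\texorpdfstring{\ $\Sine_\beta$}{ Sine beta}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{60B20, 60G55, 60F10, 33E10}
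\keywords{Sine beta process, fusion, low temperature, spacing distribution, prolate spheroidal functions, Ward identities}
\begin{document}
\begin{abstract}
We determine the low-temperature asymptotics of every correlation function of the $\Sine_\beta$ process. For $m\ge2$ points with prescribed numbers of particles between them, the joint density is $(1+o(1))\beta^{(m-1)/2}Ae^{-\beta I}$ as $\beta\to\infty$, uniformly on compact sets of distinct points. Both $I$ and $A$ are given by a linear second-order eigenvalue problem. For two points, $I$ is an integral of a prolate spheroidal eigenvalue of order one, and the limit of $\beta^{-1}\log\rho_\beta^{(2)}$ has exactly one corner between any two consecutive positive multiples of the mean spacing. For consecutive particles, the same function $I$ controls every temperature: for all $\beta>0$, the joint spacing density multiplied by $e^{\beta I}$ is nonincreasing in each spacing. This turns the leading fusion asymptotics into a global upper bound for that density, with the optimal constant. The proofs use Ward identities adapted to the constrained ground state and an exact evaluation of its Hessian determinant.
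\end{abstract}
\maketitle

\section{Introduction and main results}
Fusion expansions describe a log-gas at fixed temperature and vanishing distances. The way their coefficients depend on the temperature points to a second limit, in which the distances stay fixed and the surrounding particles freeze. We identify this limit for $\Sine_\beta$ and show that it yields inequalities valid at all temperatures.

Throughout, the mean spacing is $2\pi$ and $m\ge2$. For $x$ in $W_m=\{x_1<\dots<x_m\}$, write $\Delta(x)=\prod_{j<l}(x_l-x_j)$ and $J_k=(x_k,x_{k+1})$. Assiotis and Najnudel \cite[Theorem 1.8]{AN} proved that
\begin{equation}\label{eq:AN}
 \rho_\beta^{(m)}(x)=C_\beta^{(m)}\Delta(x)^\beta R_{\beta,m}(x),\qquad
 R_{\beta,m}(x)=\E\prod_{j=2}^m|\xi(x_j-x_1)|^\beta,
\end{equation}
where $\xi=\xi^{\beta,m\beta/2}$ is the Hua--Pickrell stochastic zeta function. In the form given in \cite{F4}, with $h=\beta/2$,
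\[
 C_\beta^{(m)}=\frac{h^{hm(m-1)}\Gamma(1+h)^m}{(2\pi)^m}
 \frac{\prod_{j=0}^{m-1}\Gamma(1+jh)}{\prod_{j=m}^{2m-1}\Gamma(1+jh)}.
\]
Stirling's formula gives
\begin{equation}\label{eq:gamma}
 \gamma_m:=\lim_{\beta\to\infty}\frac{\log C_\beta^{(m)}}\beta
 =\binom m2+\frac12\sum_{j=1}^{m-1}j\log j-\frac12\sum_{j=m}^{2m-1}j\log j.
\end{equation}

Fang \cite{F2,Fc,F4} expanded $R_{\beta,m}$ at a full collision. The logarithm of the fourth-order pair formula \cite[Corollary 1.2]{F4} is, for $\beta>3/2$,
\begin{equation}\label{eq:logR}
 \log R_{\beta,2}(0,s)=-\frac{\beta^2s^2}{40(2\beta-1)}
 +\frac{\beta^4(4-\beta)s^4}{11200(2\beta-1)^2(2\beta-3)(5\beta-2)}+o(s^4).
\end{equation}
The quartic coefficient of $R_{\beta,2}$ is of order $\beta^2$, but both coefficients in \eqref{eq:logR} are of order $\beta$. After division by $\beta$ they tend to $-1/80$ and $-1/448000$. We ask which function has these Taylor coefficients, up to what distance it describes the correlation, and what it says about finite $\beta$.

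The answer requires separating the correlation according to the particles inside the cluster. Let $\bn=(n_1,\dots,n_{m-1})$ have positive integer entries, and put $|\bn|=\sum n_k$ and $\one=(1,\dots,1)$. Let $p_{\beta,\bn}(x)/(2\pi)$ be the continuous intensity of $m$-tuples of $\Sine_\beta$ points with exactly $n_k-1$ further points in $J_k$ for each $k$. Thus $p_{\beta,\one}$ is the joint density of $m-1$ consecutive spacings, and $\sum_\bn p_{\beta,\bn}=2\pi\rho_\beta^{(m)}$.

A \emph{solution of type $\bn$} at $x$ consists of real numbers $f_1,\dots,f_m$ and a nonzero real entire function $\phi$ such that
\begin{equation}\label{eq:ode}
 \phi''(z)+\frac14\phi(z)=2\phi(z)\sum_{j=1}^m\frac{f_j}{z-x_j},\qquad
 \sum_{j=1}^mf_j=0,
\end{equation}
and such that $\phi$ vanishes at every $x_j$ and has exactly $n_k-1$ zeros in $J_k$ for each $k$.

\begin{proposition}[The frozen environment]\label{prop:frozen}
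For every $\bn$ and $x\in W_m$ there is a solution of type $\bn$, unique up to a scalar multiple of $\phi$. There is a unique $C^1$ function $I_\bn$ on $W_m$ with
\[
 \partial_{x_j}I_\bn=-f_j,\qquad I_\bn(x)=0\quad\text{if }x_{k+1}-x_k=2\pi n_k\text{ for all }k.
\]
It is a nonnegative, strictly convex function of the gaps.
\end{proposition}

Normalize $\phi$ by $\phi(z)^2+4\phi'(z)^2\to1$ as $z\to+\infty$, and set
\begin{gather}
 M_{kl}=\int_{J_k}\phi(z)^2\left(\frac1{z-x_l}-\frac1{z-x_{l+1}}\right)\dd z,
 \qquad 1\le k,l\le m-1,\label{eq:M}\\
 A_\bn(x)=\frac{2}{(4\pi)^{(m-1)/2}}\,\frac{\prod_{j=1}^m|\phi'(x_j)|}{\sqrt{\det M}}.\label{eq:A}
\end{gather}
The matrix $M$ has negative off-diagonal entries and positive row sums, so $\det M>0$.

\begin{theorem}[Low-temperature asymptotics]\label{thm:low}
Fix $m\ge2$ and a compact set $\mathcal K\subset W_m$. For each fixed $\bn$, as $\beta\to\infty$,
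\begin{equation}\label{eq:low}
 p_{\beta,\bn}(x)=(1+o(1))\,\beta^{(m-1)/2}A_\bn(x)e^{-\beta I_\bn(x)}.
\end{equation}
There is a finite set $\mathcal N$, depending on $\mathcal K$, such that
\begin{equation}\label{eq:rho-low}
 \rho_\beta^{(m)}(x)=\frac{1+o(1)}{2\pi}\,\beta^{(m-1)/2}
 \sum_{\bn\in\mathcal N}A_\bn(x)e^{-\beta I_\bn(x)}.
\end{equation}
In particular, $\beta^{-1}\log R_{\beta,m}\to-\min_\bn I_\bn-\log\Delta-\gamma_m$. All three statements are uniform on $\mathcal K$.
\end{theorem}

\begin{theorem}[Monotonicity at every temperature]\label{thm:mono}
For every $\beta>0$ and $m\ge2$, the function $p_{\beta,\one}e^{\beta I_\one}$ is nonincreasing in each gap $x_{k+1}-x_k$. As $x_m-x_1\to0$, it tends to $K_{\beta,m}=2\pi C_\beta^{(m)}e^{-\beta\gamma_m}$, and $I_\one+\log\Delta\to-\gamma_m$. Consequently
\begin{equation}\label{eq:bound}
 p_{\beta,\one}(x)\le K_{\beta,m}e^{-\beta I_\one(x)},\qquad x\in W_m,
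\end{equation}
and the constant cannot be lowered for any $\beta$.
\end{theorem}

As $\beta\to\infty$, one has $K_{\beta,m}\sim(\beta/4\pi)^{(m-1)/2}(m-1)!/\sqrt{(2m-1)!}$. Hence, on compact sets, \eqref{eq:bound} loses only a bounded factor at low temperature.

For two points the eigenvalue problem is classical. Let $\lambda_{11}(c)<\lambda_{12}(c)<\cdots$ be the prolate spheroidal eigenvalues of order one \cite[Chapter 21]{AS}. They are the values of $\lambda$ for which
\begin{equation}\label{eq:spheroidal}
 \bigl((1-t^2)Y'\bigr)'+\Bigl(\lambda-c^2t^2-\frac1{1-t^2}\Bigr)Y=0
\end{equation}
has a nonzero bounded solution on $(-1,1)$. They are real analytic in $c$, the $n$th eigenfunction has $n-1$ zeros in $(-1,1)$, and
\begin{equation}\label{eq:lambda}
 \lambda_{11}(c)=2+\frac{c^2}5-\frac{4c^4}{875}+O(c^6).
\end{equation}
When $m=2$, we write $I_n(s)$ and $p_{\beta,n}(s)$ with $s=x_2-x_1$.

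\begin{corollary}[Two points]\label{cor:pair}
For $n\ge1$ and $s>0$,
\begin{equation}\label{eq:In}
 I_n(s)=\frac12\int_{n\pi/2}^{s/4}\bigl(c^2-\lambda_{1n}(c)\bigr)\frac{\mathrm dc}c.
\end{equation}
The equation $I_n=I_{n+1}$ has a unique root $s_n$, and $2\pi n<s_n<2\pi(n+1)$. With $s_0=0$,
\[
 \lim_{\beta\to\infty}\beta^{-1}\log\rho_\beta^{(2)}(0,s)=-I_n(s),\qquad s_{n-1}<s\le s_n,
\]
and the derivative of this limit jumps at every $s_n$. In particular,
\begin{equation}\label{eq:resum}
 \lim_{\beta\to\infty}\frac{\log R_{\beta,2}(0,s)}\beta
 =\frac12\int_0^{s/4}\bigl(\lambda_{11}(c)-2-c^2\bigr)\frac{\mathrm dc}c
\end{equation}
holds for $0<s\le s_1$ and for no larger $s$. Finally, for all $\beta>0$ and $s>0$,
\begin{equation}\label{eq:wigner}
 p_{\beta,1}(s)\le2\pi C_\beta^{(2)}s^\beta e^{-\beta s^2/80},
\end{equation}
and $1/80$ cannot be replaced by a larger number independent of $\beta$.
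\end{corollary}
\begin{proof}
Take $x=(-s/2,s/2)$, $z=st/2$ and $c=s/4$. The substitution $\phi=\sqrt{1-t^2}\,Y$ turns \eqref{eq:ode} into \eqref{eq:spheroidal} with $\lambda=c^2+2sf_2$. Since $f_2=-I_n'(s)$, this proves \eqref{eq:In}. The difference $I_{n+1}-I_n$ has negative derivative, is positive at $2\pi n$, and is negative at $2\pi(n+1)$. The assertions about the limits now follow from the two theorems. The trial function $\sqrt{1-t^2}$ gives $\lambda_{11}(c)\le2+c^2/5$. The right side of \eqref{eq:resum}, which equals $-I_1(s)-\log s-\gamma_2$, is therefore at most $-s^2/80$. Thus \eqref{eq:bound} implies \eqref{eq:wigner}. Optimality follows from \eqref{eq:low} and \eqref{eq:lambda}.
\end{proof}

The closest earlier result known to us concerns the soft edge. Comtet, Le Doussal and Smith \cite{CLS} used saddle-point arguments to derive large-$\beta$ rate functions for the points and gaps of the Airy process, in terms of nonlinear equations of Painlev\'e II type. Gaussian fluctuations near the ground state are well understood for a fixed number of particles \cite{DE}. In the bulk, precise asymptotics are available at fixed $\beta$ for large gaps \cite{VV,G1,G2} and for the pair correlation at large distance \cite{QV,As}. Other recent work treats analyticity of the pair correlation \cite{LQVV}, representations of neighbor distances by independent variables \cite{Nik}, and gap concentration through log-concavity \cite{J}. We know of no earlier determination of the bulk rate functions or their prefactors, and of no earlier form of Theorem~\ref{thm:mono}, even for $\beta=2$. Spheroidal functions of order zero enter Gaudin's computation of the spacing law \cite{Gau} by a different route, as eigenfunctions of the sine kernel.

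The main new ingredient is Proposition~\ref{prop:ward}. Green's identity, applied to the random characteristic polynomial and that of the constrained ground state, produces vector fields that move the marked particles while preserving the excess energy exactly. Their divergence is explicit and, in each gap direction, has a sign. This gives Theorem~\ref{thm:mono}. It also lets us exchange the low-temperature and infinite-volume limits, including the prefactor. The other ingredients adapt classical ideas: Stieltjes' electrostatic differential equation \cite[Sections 6.7--6.8]{Sz}, Klein's oscillation argument \cite[Chapter X]{Ince}, interlacing variables as in the Dixon--Anderson integral \cite{And}, and Varchenko's determinant of periods \cite{Var}. The Hessian formula in Section~\ref{sec:hessian} is in the spirit of the norm formulas for the Gaudin model \cite{Skl,MV}. We prove the versions that we use.

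\section{The circular ensemble and stochastic-zeta inputs}\label{sec:inputs}
Consider $N$ particles $w_1<\dots<w_N<w_{N+1}=w_1+2\pi N$ on a circle of length $2\pi N$. Put
\[
 g(u)=\frac1{2N}\cot\frac u{2N},\qquad \epsilon=\frac1{4N^2},\qquad \kappa=-g'=g^2+\epsilon.
\]
The function $\kappa$ is convex on $(0,2\pi N)$, and it satisfies $\kappa(u)\ge u^{-2}$ and $|\kappa'|\le2\kappa^{3/2}$. The energy and the forces are
\[
 H(w)=\mathrm{const}-\sum_{a<b}\log\sin\frac{w_b-w_a}{2N},\qquad
 F_{w_a}=-\partial_{w_a}H=\sum_{b\ne a}g(w_a-w_b).
\]
The Hessian $(H_{ab})$ is the quadratic form
\begin{equation}\label{eq:hess}
 v\longmapsto\sum_{a<b}\kappa(w_b-w_a)(v_a-v_b)^2.
\end{equation}
Hence $H$ is strictly convex when $w_1$ is fixed, and is smallest at equal spacing. We choose the constant so that this minimum is zero.

Given $\bn$ and $N>|\bn|+1$, mark the particles $x_j=w_{1+n_1+\dots+n_{j-1}}$. The others are called free and denoted by $y_i$. Define
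\begin{equation}\label{eq:pN}
 p_{N,\beta,\bn}(x)=\frac{\int e^{-\beta H(x,y)}\dd y}{\int e^{-\beta H(w)}\dd w_2\cdots\dd w_N},
\end{equation}
with both integrals over ordered configurations. This is a probability density in the gaps of $x$. It is log-concave by Pr\'ekopa's theorem on marginals; see \cite{BL}. We write $\E_x$ for expectation over $y$ with density proportional to $e^{-\beta H(x,y)}$.

\begin{proposition}[Inputs at fixed temperature]\label{prop:inputs}
For fixed $\beta>0$, $p_{N,\beta,\bn}\to p_{\beta,\bn}$ locally uniformly on $W_m$, and $\sum_\bn p_{\beta,\bn}=2\pi\rho_\beta^{(m)}$ pointwise. Put $L=x_m-x_1$. For every integer $r>m$,
\begin{equation}\label{eq:tail}
 \sum_{|\bn|\ge r-1}p_{\beta,\bn}(x)\le2\pi C_\beta^{(r)}L^{r-m+\beta\binom r2}.
\end{equation}
The ratio $p_{\beta,\one}/(2\pi C_\beta^{(m)}\Delta^\beta)$ is at most $1$ and tends to $1$ as $L\to0$. It is at least $\frac12e^{-2m\beta L}$ if $m\beta>3$ and $L\le1/2$.
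\end{proposition}
\begin{proof}
Let $\E^{\rm fus}$ refer to the circular Jacobi law of $N-m$ particles $y_i$ in the presence of $m$ charges at the origin, and set
\[
 \xi_N(z)=\prod_i\frac{\sin((y_i-z)/2N)}{\sin(y_i/2N)}.
\]
The change of measure in \cite[Proposition 2.5]{AN} gives
\begin{equation}\label{eq:fused}
 p_{N,\beta,\bn}(x)=2\pi C_N^{(m)}\prod_{j<l}\Bigl(2N\sin\frac{x_l-x_j}{2N}\Bigr)^\beta\,
 \E^{\rm fus}\Bigl[1_{\mathcal E_\bn}\prod_{j=2}^m|\xi_N(x_j-x_1)|^\beta\Bigr].
\end{equation}
Here $\mathcal E_\bn$ is the event that $\xi_N(\cdot-x_1)$ has $n_k-1$ zeros in each $J_k$. We use two results recorded in \cite[Lemma 2.6 and Propositions 2.7--2.8]{AN}, the second due to Li and Valk\'o \cite{LV}: $C_N^{(m)}\to C_\beta^{(m)}$, and there is a coupling in which $\xi_N\to\xi$ locally uniformly on $\C$, almost surely.

By Hurwitz's theorem, the expression in square brackets is jointly continuous in $x$ and in the real-rooted entire function $\xi_N$ with $\xi_N(0)=1$. Indeed, the indicator can jump only where the product vanishes. Rotation invariance gives $\E^{\rm fus}|\xi_N(t)|^{m\beta}=1$ for real $t$. By H\"older's inequality, the product has $L^{m/(m-1)}$ norm at most one. Thus \eqref{eq:fused} converges locally uniformly to $2\pi$ times the expression in \eqref{eq:AN} with $1_{\mathcal E_\bn}$ inserted.

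The same estimate bounds every finite-$N$ correlation function by $C_N^{(r)}|\Delta|^\beta$. The circular ensemble converges in law to $\Sine_\beta$ \cite{KS,Nak}, and these bounds give uniform integrability of the counts of tuples. This identifies the limit as $p_{\beta,\bn}$. If $|\bn|\ge r-1$, there are at least $r-m$ free particles in $[x_1,x_m]$. Integrating the $r$-point bound over their positions and letting $N\to\infty$ proves \eqref{eq:tail}.

The upper bound on the ratio follows from the norm estimate, and its limit then follows from Fatou's lemma. For the lower bound, let $\Sigma_1$ and $\Sigma_2$ be the sums of $y^{-1}$, in principal value, and of $y^{-2}$ over the zeros of $\xi$. By \cite[Section 3]{F4},
\[
 m\beta\,\E\Sigma_1^2=\E\Sigma_2=\frac{m\beta}{4(m\beta-1)(2m+1)}\le\frac1{10}.
\]
So $\{|\Sigma_1|\le1,\ \Sigma_2\le1\}$ has probability at least $1/2$. On this event the principal-value product for $\xi$ gives $\xi(t)\ge e^{-t-t^2}$ for $0\le t\le1/2$.
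\end{proof}

\section{Finite Ward identities and the constrained ground state}\label{sec:ward}
For any configuration, put $Q(z)=\prod_a\sin((z-w_a)/2N)$. The addition formula
\begin{equation}\label{eq:add}
 g(z-a)g(z-b)=g(a-b)\bigl(g(z-a)-g(z-b)\bigr)-\epsilon
\end{equation}
and $N^2\epsilon=1/4$ give
\begin{equation}\label{eq:stieltjes}
 Q''+\tfrac14Q=2Q\sum_aF_{w_a}g(z-w_a).
\end{equation}
For fixed $\bn$ and $x$ with $x_m-x_1<2\pi N$, the energy has a unique minimizer in $y$, which we call the ground state. By \eqref{eq:hess} it depends smoothly on $x$. Let $I_{N,\bn}(x)$ be its energy and let $\phi_N$ be any nonzero real multiple of its function $Q$. The free forces vanish there, and the marked forces are $f_{N,j}=-\partial_{x_j}I_{N,\bn}$. Therefore
\begin{equation}\label{eq:odeN}
 \phi_N''+\tfrac14\phi_N=2\phi_N\sum_jf_{N,j}g(z-x_j),\qquad\sum_jf_{N,j}=0.
\end{equation}
For the rest of this section $\bn=\one$, so that $x_m<y_1<\dots<y_{N-m}<x_1+2\pi N$.

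\subsection{An exact derivative formula}
For a particle $w$ of an arbitrary configuration $(x,y)$, define
\[
 b_0(w)=1,\qquad b_k(w)=\int_{J_k}\phi_N(z)Q(z)g(w-z)\dd z\quad(1\le k<m).
\]
Since $Q(z)g(w-z)=\partial_wQ(z)$, these quantities are smooth in $(x,y)$, up to the boundary of the domain of $y$. For each free particle consider the linear system
\begin{equation}\label{eq:ell}
 b_k(y_i)=\sum_{j=1}^mb_k(x_j)\,\ell_{ij},\qquad0\le k<m.
\end{equation}

\begin{proposition}[Ward identity at constant excess energy]\label{prop:ward}
The system \eqref{eq:ell} has a unique solution. It satisfies $\ell_{ij}\ge0$ and $\sum_j\ell_{ij}=1$. For every $\beta>0$,
\begin{equation}\label{eq:ward}
 \partial_{x_l}\log\bigl(p_{N,\beta,\one}e^{\beta I_{N,\one}}\bigr)=\E_x\mathcal O_l,\qquad
 \mathcal O_l=\sum_i\sum_{j=1}^m\ell_{ij}\ell_{il}\bigl(g(y_i-x_j)-g(y_i-x_l)\bigr).
\end{equation}
In particular, $p_{N,\beta,\one}e^{\beta I_{N,\one}}$ is nonincreasing in each gap.
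\end{proposition}
\begin{proof}
\emph{Positivity.} Fix $\mathbf z\in J_1\times\dots\times J_{m-1}$ and first replace $b_k$ by $g(\cdot-z_k)$ for $k\ge1$. Write $\hat w=\tan((w-x_0)/2N)$, where $x_0=(x_1+x_m)/2$. Then
\[
 2Ng(w-z_k)=\hat z_k+\frac{1+\hat z_k^2}{\hat w-\hat z_k}.
\]
These functions and the constant $1$ span the quotients $P(\hat w)/\prod_k(\hat w-\hat z_k)$ with $\deg P<m$. By Lagrange interpolation, the determinant $\delta(\mathbf z)$ of the modified system never vanishes, and the solution is
\[
 \ell_{ij}(\mathbf z)=\frac{\prod_{l\ne j}(\hat y_i-\hat x_l)}{\prod_k(\hat y_i-\hat z_k)}\cdot
 \frac{\prod_k(\hat x_j-\hat z_k)}{\prod_{l\ne j}(\hat x_j-\hat x_l)}.
\]
The first quotient is nonnegative because $\hat y_i\notin(\hat x_1,\hat x_m)$; it equals $1$ if $\hat y_i=\infty$. The second is positive by interlacing.

The measure $\delta(\mathbf z)\prod_k(\phi_NQ)(z_k)\dd\mathbf z$ has constant sign. By multilinearity, its total mass is the determinant of \eqref{eq:ell}. This determinant is therefore nonzero, also on the boundary of the domain of $y$. By Cramer's rule, $\ell_{ij}$ is the average of $\ell_{ij}(\mathbf z)$ with respect to the same measure. Hence $\ell_{ij}$ is nonnegative and smooth up to the boundary. The equation with $k=0$ gives $\sum_j\ell_{ij}=1$.

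\emph{Conservation of the excess energy.} Both $\phi_N$ and $Q$ vanish at the endpoints of $J_k$, so $\int_{J_k}(\phi_NQ''-Q\phi_N'')=0$. By \eqref{eq:stieltjes} and \eqref{eq:odeN},
\[
 \sum_j(F_{x_j}-f_{N,j})b_k(x_j)+\sum_iF_{y_i}b_k(y_i)=0.
\]
This holds for $k=0$ too, because the total force is zero. Substituting \eqref{eq:ell} and inverting its matrix gives
\begin{equation}\label{eq:conserve}
 F_{x_l}-f_{N,l}=-\sum_i\ell_{il}F_{y_i}.
\end{equation}

\emph{The divergence.} Put $a_0=0$ and $a_k=\int_{J_k}\phi_NQ$. The function $\phi_N$ does not depend on $y$. From $\partial_{y_i}^2Q=-\epsilon Q$ and \eqref{eq:add}, for $0\le k<m$,
\[
 \partial_{y_i}\bigl[b_k(y_i)\bigr]=-\epsilon a_k,\qquad
 \partial_{y_i}\bigl[b_k(x_j)\bigr]=g(y_i-x_j)\bigl(b_k(x_j)-b_k(y_i)\bigr)-\epsilon a_k.
\]
Differentiate \eqref{eq:ell} in $y_i$. The terms $\epsilon a_k$ cancel since $\sum_j\ell_{ij}=1$. Using \eqref{eq:ell} once more to eliminate $b_k(y_i)$, and inverting the matrix, we obtain
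\begin{equation}\label{eq:div}
 \partial_{y_i}\ell_{il}=\ell_{il}\sum_j\ell_{ij}\bigl(g(y_i-x_j)-g(y_i-x_l)\bigr).
\end{equation}

Extend $e^{-\beta H}$ by zero outside the ordered configurations. The extension is continuous. Its gradient is bounded by a constant times $\sum_a(w_{a+1}-w_a)^{\beta-1}$, which is locally integrable for every $\beta>0$. Integration by parts therefore has no boundary terms, and \eqref{eq:conserve} yields
\[
 \partial_{x_l}\int e^{-\beta(H-I_{N,\one})}\dd y
 =\beta\int(F_{x_l}-f_{N,l})e^{-\beta(H-I_{N,\one})}\dd y
 =\int\sum_i\partial_{y_i}\ell_{il}\;e^{-\beta(H-I_{N,\one})}\dd y.
\]
This holds first as an identity of distributions in $x$, and then classically because the last integral is continuous. Together with \eqref{eq:div} it proves \eqref{eq:ward}.

The derivative in the $k$th gap is $\sum_{l>k}\partial_{x_l}$. Terms with $j,l>k$ cancel by antisymmetry, leaving
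\[
 \sum_{l>k}\mathcal O_l=\sum_i\sum_{j\le k<l}\ell_{ij}\ell_{il}\bigl(g(y_i-x_j)-g(y_i-x_l)\bigr).
\]
This is nonpositive because $g$ decreases on $(0,2\pi N)$.
\end{proof}

\subsection{Moment bounds uniform in the particle number}
Define
\[
 G(z)=\sum_ig(z-y_i),\quad X(z)=\sum_iF_{y_i}g(z-y_i),\quad
 \kappa_i=\sum_j\kappa(y_i-x_j),\quad S=\sum_i\kappa_i.
\]
For $z\in[x_1,x_m]$, convexity gives $\kappa(y_i-z)\le\kappa_i$. Consequently
\begin{equation}\label{eq:domination}
 0\le-G'(z)\le S,\qquad |g(y_i-x_j)-g(y_i-x_l)|\le L\kappa_i,\qquad|\mathcal O_l|\le LS,
\end{equation}
where $L=x_m-x_1$. The addition formula also gives
\begin{equation}\label{eq:riccati}
 2X(z)=G(z)^2+G'(z)+2\sum_jg(z-x_j)\bigl(G(z)-G(x_j)\bigr)+\epsilon(N^2-m^2).
\end{equation}
For $\beta=\infty$, let $\E_x$ mean evaluation at the ground state.

\begin{lemma}[Concentration of the environment]\label{lem:moments}
Let $\mathcal K\subset W_m$ be compact. There are $N_0$ and $C$ such that, for $N\ge N_0$, $8\le\beta\le\infty$, $x\in\mathcal K$ and $z\in[x_1,x_m]$,
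\begin{gather*}
 \E_x\sum_jG(x_j)=0,\qquad \E_xS^2+\E_xG(z)^2\le C,\\
 \Var S+\Var G(z)+\Var G'(z)+|\E_xX(z)|\le C/\beta.
\end{gather*}
\end{lemma}
\begin{proof}
All the moments below are finite for $\beta\ge8$. The Brascamp--Lieb inequality \cite{BL} states that $\Var U\le\E\langle\nabla U,(\nabla^2V)^{-1}\nabla U\rangle$ for a probability density $e^{-V}$ on a convex domain with $\nabla^2V>0$. By \eqref{eq:hess}, $\nabla_y^2H\ge\operatorname{diag}(\kappa_i)$. Hence $\Var U\le\beta^{-1}\E_x\sum_i(\partial_{y_i}U)^2/\kappa_i$. With $\bar G=\E_xG$ and $\sigma=-\E_xG'$, this gives
\begin{equation}\label{eq:BL}
 \Var G(z)\le\frac{\sigma(z)}\beta,\qquad
 \Var G'(z)\le\frac4\beta\E_xS^2,\qquad\Var S\le\frac4\beta\E_xS^2.
\end{equation}
Integration by parts gives $\E_xF_{y_i}=0$ and $\E_xX(z)=-\sigma(z)/\beta$. These relations and \eqref{eq:BL} are trivially true for $\beta=\infty$. Since $\sum_jG(x_j)=-\sum_iF_{y_i}$, we have $\sum_j\bar G(x_j)=0$.

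Take $N_0$ larger than every value of $L$ on $\mathcal K$. Then $ug(u)\ge1/2$ for $0<|u|\le L$. As $\bar G$ is nonincreasing on $[x_1,x_m]$, the expectation of \eqref{eq:riccati} yields
\begin{equation}\label{eq:apriori}
 \Bigl(1-\frac3\beta\Bigr)\sigma(z)+2\sum_j\bigl|g(z-x_j)\bigl(\bar G(z)-\bar G(x_j)\bigr)\bigr|
 \le\bar G(z)^2+\frac14.
\end{equation}
The function $\bar G$ has a zero in $[x_1,x_m]$. Evaluating \eqref{eq:apriori} there gives $|\bar G(x_j)|\le L/4$ for all $j$. Thus $\bar G$ is bounded on the whole interval. By \eqref{eq:apriori}, so are $\sigma$ and $\E_xS=\sum_j\sigma(x_j)$. The last inequality in \eqref{eq:BL} gives $\E_xS^2\le2(\E_xS)^2$, and the remaining bounds follow.
\end{proof}

\section{The frozen environment and its Hessian}\label{sec:hessian}
\subsection{The infinite-volume limit}
\begin{lemma}[Uniqueness]\label{lem:unique}
Two solutions of the same type $\bn$ at $x$ have equal coefficients $f_j$ and proportional functions $\phi$.
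\end{lemma}
\begin{proof}
Call them $(f,\phi)$ and $(\tilde f,\tilde\phi)$. The rational function $\sum_j(\tilde f_j-f_j)/(z-x_j)$ has a numerator of degree at most $m-2$. If it is not identically zero, it has no zero in one of the $m-1$ intervals $J_k$. We may assume that it is positive there. Sturm's comparison argument applies on the closed interval, since both functions are entire. It places a zero of $\phi$ strictly between any two consecutive zeros of $\tilde\phi$. This gives $n_k$ zeros of $\phi$ in $J_k$, a contradiction. Thus $f=\tilde f$. The Wronskian is then constant, and it vanishes at $x_1$.
\end{proof}

\begin{lemma}[Stability]\label{lem:stable}
Consider configurations of type $\one$ along a sequence $N\to\infty$, with marked points $x^N\to x\in W_m$. Suppose that $S$ is bounded, that $\sum_jG(x_j^N)\to0$, and that $X(z)\to0$ for every rational $z\in(x_1,x_2)$. Then:
\begin{enumerate}
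\item A solution $(f,\phi)$ of type $\one$ at $x$ exists, the marked forces converge to $f$, and suitable multiples of $Q$ converge to $\phi$ locally uniformly on $\C$.
\item Each $\mathcal O_l$ converges to a number $\mathcal O_l^\infty(x)$ that depends only on $x$.
\end{enumerate}
The hypotheses hold for the ground states.
\end{lemma}
\begin{proof}
The last assertion is Lemma~\ref{lem:moments} with $\beta=\infty$.

(1) By \eqref{eq:domination} and the hypotheses, $G$ is bounded on $[x_1^N,x_m^N]$. The marked forces are therefore bounded, and their sum $\sum_jG(x_j^N)$ tends to zero. With $\zeta=(z-x_1^N)/2N$ and $t=2N\tan\zeta$, put
\[
 u_N(z)=\prod_i\frac{\sin((z-y_i)/2N)}{\sin((x_1^N-y_i)/2N)}
 =(\cos\zeta)^{N-m}\prod_i\bigl(1+t\,g(x_1^N-y_i)\bigr).
\]
Since $|1+v|\le\exp(\operatorname{Re}v+|v|^2/2)$, the last product has modulus at most $\exp(|t\,G(x_1^N)|+|t|^2S/2)$. Along a subsequence, $u_N$ converges locally uniformly to an entire function $u$ with $u(x_1)=1$, and the marked forces converge to numbers $f_j$.

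The free particles stay at distance at least $S^{-1/2}$ from $[x_1^N,x_m^N]$. By Hurwitz's theorem, $u$ has no zero in $[x_1,x_m]$. Set $\phi(z)=u(z)\prod_j(z-x_j)$. In \eqref{eq:stieltjes} the free particles contribute $2QX$. Hence $\phi$ satisfies \eqref{eq:ode} at the rational points of $(x_1,x_2)$, and so everywhere. Lemma~\ref{lem:unique} shows that all subsequential limits agree.

(2) Apply (1) to the given configurations and to the ground states, normalizing both $Q$ and $\phi_N$ to converge to $\phi$. This does not change $\ell_{ij}$. The matrix of \eqref{eq:ell} converges. Subtracting adjacent columns shows that its limiting determinant is $\det M\ne0$.

Represent the free particles in $[-\pi N,\pi N)$. In bounded windows they converge to the zeros of $u$. For these particles $\ell_{ij}$ converges, and so does their contribution to $\mathcal O_l$, with limits determined by $\phi$.

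It remains to control the distant particles. The coefficient in \eqref{eq:ode} is bounded outside a disk, so $\phi$ has finite exponential type by Gronwall's inequality. Hadamard's factorization gives $-(\log u)''(z)=\sum_{u(y)=0}(z-y)^{-2}$. Therefore
\[
 S=-\sum_j(\log u_N)''(x_j^N)\longrightarrow\sum_{u(y)=0}\sum_j(y-x_j)^{-2}.
\]
It follows that $\limsup_N\sum_{|y_i|>T}\kappa_i\to0$ as $T\to\infty$. By \eqref{eq:domination}, the same holds for the contribution of these particles to $\mathcal O_l$.
\end{proof}

We shall use the elementary fact that convergence along every sequence $x^N\to x$ implies locally uniform convergence to a continuous limit.

\begin{lemma}[Convergence of ground states]\label{lem:ground}
Proposition~\ref{prop:frozen} holds. For every $\bn$, $I_{N,\bn}\to I_\bn$ in $C^1_{\rm loc}(W_m)$, and suitable multiples of $\phi_N$ converge to $\phi$ locally uniformly on $\C$. For $\bn=\one$, the convergence of $I_{N,\one}$ is in $C^2_{\rm loc}$, and $I_\one$ has positive definite Hessian in the gaps.
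\end{lemma}
\begin{proof}
Let $\bn=\one$. Lemma~\ref{lem:stable} gives existence of the solution and locally uniform convergence of $\nabla I_{N,\one}$. Since $I_{N,\one}$ vanishes when all gaps equal $2\pi$, it converges in $C^1_{\rm loc}$ to a nonnegative function $I_\one$ with the required gradient.

Differentiate \eqref{eq:odeN} in $x_j$, multiply by $\phi_N$, and integrate over $J_k$. The derivative of $\phi_N$ with respect to $x_j$ takes the value $-\delta_{jl}\phi_N'(x_j)$ at $z=x_l$. We obtain
\begin{equation}\label{eq:HF}
 \sum_l\partial_{x_j}f_{N,l}\int_{J_k}\phi_N^2\,g(z-x_l)\dd z
 =\frac{\phi_N'(x_j)^2}2(\delta_{j,k+1}-\delta_{jk})-f_{N,j}\int_{J_k}\phi_N^2\,\kappa(z-x_j)\dd z.
\end{equation}
Together with $\sum_l\partial_{x_j}f_{N,l}=0$, this is a square linear system. Its data converge along every sequence $x^N\to x$, and its determinant tends to $\pm\det M$. This proves convergence in $C^2_{\rm loc}$.

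Subtracting the mutual energy of the marked particles from $I_{N,\one}$ leaves a partial minimum of a convex function. Hence $I_\one+\log\Delta$ is convex. It follows that $I_\one$ has positive definite Hessian in the gaps. It also follows that $I_\one\to\infty$ when a gap tends to zero while $x$ stays bounded.

For general $\bn$, write a point of $W_{|\bn|+1}$ as $(x,v)$, where $v$ lists the intermediate particles. Then $I_{N,\bn}(x)=\min_vI_{N,\one}(x,v)$. Define $I_\bn(x)=\min_vI_\one(x,v)$. By the preceding paragraph, the minimizer is unique, interior and nondegenerate. It is the locally uniform limit of the finite-$N$ minimizers. At this point the coefficients $f$ attached to $v$ vanish, so the solution of type $\one$ at $(x,v)$ is a solution of type $\bn$ at $x$. The gradient formula, the normalization, strict convexity and the convergence statements pass to the partial minimum.
\end{proof}

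\subsection{The Hessian determinant}
For fixed $N$, Laplace's method in \eqref{eq:pN} gives
\begin{equation}\label{eq:ANdef}
 \lim_{\beta\to\infty}\beta^{-(m-1)/2}p_{N,\beta,\bn}(x)e^{\beta I_{N,\bn}(x)}
 =A_{N,\bn}(x):=(2\pi)^{-(m-1)/2}\sqrt{\frac{\det\mathcal H_*}{\det\mathcal H}}.
\end{equation}
Here $\mathcal H=\nabla_y^2H$ at the ground state, and $\mathcal H_*$ is the Hessian in $w_2,\dots,w_N$ at equal spacing.

Let $J_m=(x_m,x_1+2\pi N)$ and $\omega_l(z)=g(z-x_l)-g(z-x_{l+1})$. Let $\mathcal D$ be the absolute value of the $m\times m$ determinant with $k$th row
\begin{equation}\label{eq:D}
 \Bigl(\int_{J_k}\phi_N^2\omega_1,\ \dots,\ \int_{J_k}\phi_N^2\omega_{m-1},\ \int_{J_k}\phi_N^2\Bigr).
\end{equation}

\begin{proposition}[Evaluation of the prefactor]\label{prop:det}
For every $\bn$ and $x$, and every $N$ for which they are admissible,
\begin{equation}\label{eq:ANformula}
 A_{N,\bn}(x)^2=(4\pi)^{1-m}\,\frac{4\pi N}{\mathcal D}\prod_{j=1}^m\phi_N'(x_j)^2.
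\end{equation}
Moreover, $A_{N,\bn}(x)\to A_\bn(x)$ as $N\to\infty$.
\end{proposition}
\begin{proof}
\emph{All particles marked.} For an arbitrary configuration, let $\mathcal D_{\rm all}$ be the determinant \eqref{eq:D} formed with $Q$ and all $N$ particles. Write $g_b=g(z-w_b)$, and define column vectors
\[
 v_0=\Bigl(\int_{w_a}^{w_{a+1}}Q^2\Bigr)_{a\le N},\qquad
 v_b=\Bigl(\int_{w_a}^{w_{a+1}}Q^2g_b\Bigr)_{a\le N}\quad(1\le b\le N).
\]
Since $Q^2\sum_bg_b=QQ'$, we have $\sum_{b\ge1}v_b=0$. Thus $\mathcal D_{\rm all}=N|\det(v_b)_{b\ne c}|$ for each $c\ge1$, and these determinants agree up to fixed signs. All integrands vanish at the endpoints. By \eqref{eq:add}, for $b\notin\{0,c\}$,
\[
 \partial_{w_c}v_0=-2v_c,\qquad\partial_{w_c}v_b=2g(w_c-w_b)(v_b-v_c)+2\epsilon v_0.
\]
Substituting $v_c=-\sum_{b\notin\{0,c\}}v_b$ gives $\partial_{w_c}\det(v_b)_{b\ne c}=4F_{w_c}\det(v_b)_{b\ne c}$. Hence $\mathcal D_{\rm all}$ is a constant multiple of $e^{-4H}$. Equivalently,
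\begin{equation}\label{eq:Dall}
 \mathcal D_{\rm all}=\theta_N\prod_aQ'(w_a)^2,
\end{equation}
where $\theta_N$ depends only on $N$.

\emph{Removing the free particles.} Now take the ground state. The right side of \eqref{eq:ANformula} is unchanged by rescaling $\phi_N$, so let $\phi_N=Q$. By row and column operations, $\mathcal D_{\rm all}$ is the absolute determinant of the integrals $\int_{w_1}^{w_a}Q^2\psi$, where $2\le a\le N+1$ and $\psi$ runs through $1$ and $g_b-g_1$, $2\le b\le N$.

For each free index $b$, replace $g_b-g_1$ by
\[
 \psi_b=\sum_cH_{bc}(g_c-g_1)=\sum_cH_{bc}g_c.
\]
This multiplies the determinant by $\det\mathcal H$. Differentiate \eqref{eq:stieltjes} in $w_b$ and use $F_{w_b}=0$. With $\dot Q=\partial_{w_b}Q$, the result is $(Q\dot Q'-\dot QQ')'=-2Q^2\psi_b$. Since $\dot Q(w_a)=-\delta_{ab}Q'(w_b)$,
\[
 \int_{w_1}^{w_a}Q^2\psi_b=-\tfrac12\delta_{ab}Q'(w_b)^2.
\]
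Each new column thus has one nonzero entry, and the complementary minor is $\pm\mathcal D$. Combining this with \eqref{eq:Dall},
\begin{equation}\label{eq:gaudin}
 \mathcal D=2^{N-m}\theta_N\det\mathcal H\,\prod_{j=1}^mQ'(x_j)^2.
\end{equation}
The same calculation applies with one marked particle. In that case $Q$ is a multiple of $\sin((z-w_1)/2)$, and \eqref{eq:gaudin} reads $4\pi N=2^{N-1}\theta_N\det\mathcal H_*$. Eliminating $\theta_N$ proves \eqref{eq:ANformula}.

\emph{The limit.} Write \eqref{eq:odeN} as $\phi_N''+\phi_N/4=q_N\phi_N$. The numbers $f_{N,j}$ are bounded and sum to zero. Hence $q_N$ and the $\omega_l$ are $O(T^{-2})$ at distance $T\ge1$ from the endpoints of $J_m$, uniformly in $N$. For $e_N=\phi_N^2+4\phi_N'^2$,
\[
 |e_N'|\le2|q_N|e_N,\qquad 2\phi_N^2=e_N-4(\phi_N\phi_N')'+4q_N\phi_N^2.
\]
The analogous inequality for $\phi$ shows that $\phi^2+4\phi'^2$ has a positive limit at $+\infty$. This justifies the normalization in \eqref{eq:A}, and we take $\phi_N\to\phi$ with that normalization.

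On the part of $J_m$ at distance at least $T$ from its endpoints, $e_N=(1+O(T^{-1}))e_N(x_m+T)$. On the remaining part, $e_N$ is bounded for fixed $T$, by periodicity and local convergence. Letting $N\to\infty$ and then $T\to\infty$ gives $\int_{J_m}\phi_N^2\sim\pi N$. All other entries of \eqref{eq:D} stay bounded, and the upper left block converges to $M$. Thus $\mathcal D\sim\pi N\det M$.
\end{proof}

\section{Proofs of the main theorems}
\begin{proof}[Proof of Theorem~\ref{thm:low}]
Put
\[
 a_{N,\beta,\bn}=\beta^{-(m-1)/2}p_{N,\beta,\bn}\,e^{\beta I_{N,\bn}}.
\]
By the joint limit we mean $\min(N,\beta)\to\infty$, with no relation between the two parameters. We show that $a_{N,\beta,\bn}$ has a locally uniform joint limit, and then evaluate it by letting $\beta\to\infty$ first.

\emph{Consecutive particles.} Take any sequence $(N,\beta,x^N)$ with $\min(N,\beta)\to\infty$ and $x^N\to x$. By Lemma~\ref{lem:moments} and \eqref{eq:riccati}, the variables
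\[
 S-\E_{x^N}S,\qquad\sum_jG(x_j^N),\qquad X(z)\quad(z\in(x_1,x_2))
\]
tend to zero in probability, and $\E_{x^N}S$ is bounded. Realize the configurations on one probability space. Every subsequence has a further subsequence along which the hypotheses of Lemma~\ref{lem:stable} hold almost surely. Thus $\mathcal O_l\to\mathcal O_l^\infty(x)$ in probability. The expectations converge too, because $|\mathcal O_l|\le LS$ is bounded in mean square.

By Proposition~\ref{prop:ward}, $\nabla\log a_{N,\beta,\one}$ converges locally uniformly. Let $x^*$ have all gaps equal to $2\pi$. Then $a_{N,\beta,\one}(x)/a_{N,\beta,\one}(x^*)$ converges locally uniformly to a positive continuous function.

We now use that $p_{N,\beta,\one}$ has integral one in the gaps. On a small fixed ball about $x^*$, Laplace's method applies uniformly in $N$, by the $C^2$ convergence and nondegeneracy in Lemma~\ref{lem:ground}. On the boundary of the ball, $p_{N,\beta,\one}\le e^{-c\beta}p_{N,\beta,\one}(x^*)$ for some $c>0$ and all large $N$ and $\beta$. Log-concavity extends this to exponential decay along each ray, so the exterior is negligible. Therefore
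\[
 a_{N,\beta,\one}(x^*)\longrightarrow(2\pi)^{-(m-1)/2}\sqrt{\det\nabla^2I_\one(x^*)}>0,
\]
with the Hessian taken in the gaps. Hence $a_{N,\beta,\one}$ has a positive continuous joint limit, locally uniformly, for every $m$.

\emph{General $\bn$.} In the notation of Lemma~\ref{lem:ground},
\[
 p_{N,\beta,\bn}(x)=\int p_{N,\beta,\one}(x,v)\dd v
 =\beta^{|\bn|/2}\int a_{N,\beta,\one}(x,v)e^{-\beta I_{N,\one}(x,v)}\dd v.
\]
The integral has dimension $|\bn|+1-m$. Its phase has minimum value $I_{N,\bn}(x)$, attained at a point converging to the nondegenerate interior minimizer of $I_\one(x,\cdot)$. The same Laplace argument, with log-concavity controlling the exterior of a small ball, shows that $a_{N,\beta,\bn}$ has a locally uniform joint limit.

By \eqref{eq:ANdef} and Proposition~\ref{prop:det}, this limit is $A_\bn$. Thus for every $\eta>0$ there is $\beta_0$ such that $|a_{N,\beta,\bn}-A_\bn|\le\eta$ on $\mathcal K$ whenever $N,\beta\ge\beta_0$. Fix $\beta\ge\beta_0$ and let $N\to\infty$. Proposition~\ref{prop:inputs} and Lemma~\ref{lem:ground} give \eqref{eq:low}.

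\emph{Summation over $\bn$.} From \eqref{eq:gamma}, $\gamma_r\le\frac12r^2(1-\log r)$. Choose $r>m$ so large that
\[
 \gamma_r+\binom r2\log(x_m-x_1)<-I_\one(x)-1\qquad(x\in\mathcal K).
\]
By \eqref{eq:tail} and \eqref{eq:low}, the sum of the terms with $|\bn|\ge r-1$ is exponentially smaller than $p_{\beta,\one}$. This proves \eqref{eq:rho-low} with $\mathcal N=\{\bn:|\bn|<r-1\}$. The same comparison shows that $I_\bn>I_\one$ on $\mathcal K$ for $\bn\notin\mathcal N$. The statement about $R_{\beta,m}$ now follows from \eqref{eq:AN} and \eqref{eq:gamma}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mono}]
The function $p_{\beta,\one}e^{\beta I_\one}$ is the pointwise limit of $p_{N,\beta,\one}e^{\beta I_{N,\one}}$. It is therefore nonincreasing in each gap, by Proposition~\ref{prop:ward}.

Take logarithms in the two bounds on $p_{\beta,\one}/(2\pi C_\beta^{(m)}\Delta^\beta)$ in Proposition~\ref{prop:inputs}, divide by $\beta$, and let $\beta\to\infty$. Theorem~\ref{thm:low} gives
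\[
 0\le I_\one(x)+\log\Delta(x)+\gamma_m\le2mL,\qquad L=x_m-x_1\le\tfrac12.
\]
Now fix any $\beta>0$. As $L\to0$, Proposition~\ref{prop:inputs} yields
\[
 p_{\beta,\one}e^{\beta I_\one}
 =K_{\beta,m}\cdot\frac{p_{\beta,\one}}{2\pi C_\beta^{(m)}\Delta^\beta}\cdot
 e^{\beta(I_\one+\log\Delta+\gamma_m)}\longrightarrow K_{\beta,m}.
\]
By monotonicity, this limit is the supremum over $W_m$.
\end{proof}

\section{Classical checks and the fusion coefficients}
The comparisons in this section are not used in the proofs.

By \eqref{eq:lambda}, the right side of \eqref{eq:resum} is
\[
 -\frac{s^2}{80}-\frac{s^4}{448000}+O(s^6).
\]
These are the two coefficients extracted from \eqref{eq:logR}. The function is real analytic on the whole half-line, so its continuation gives no sign of the transition at $s_1$. At that distance it becomes cheaper to place one particle between the two marked ones.

At $s=2\pi n$, the solution is $\phi(z)=\sin((z-x_1)/2)$ with $f=0$. Equation~\eqref{eq:HF}, whose derivation is valid for every $\bn$, gives
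\[
 \frac1{I_n''(2\pi n)}=8\int_0^{2\pi n}\frac{1-\cos t}t\dd t.
\]
After division by $\beta$, this is the variance of the distance to the $n$th neighbor in the harmonic approximation to the log-gas.

For large $c$, one has $\lambda_{11}(c)=c+\frac14+O(c^{-1})$ \cite[Section 21.7]{AS}. Thus
\[
 I_1(s)=\frac{s^2}{64}-\frac s8-\frac18\log s+O(1),\qquad s\to\infty.
\]
For fixed $\beta$, Valk\'o and Vir\'ag \cite{VV} showed that the logarithm of the probability of an empty interval of length $s$ is
\[
 -\frac\beta{64}s^2+\Bigl(\frac\beta8-\frac14\Bigr)s
 +\Bigl(\frac\beta8+\frac1{2\beta}-\frac34\Bigr)\log s+O(1).
\]
The three terms proportional to $\beta$ are those of $-\beta I_1(s)$. A single spheroidal eigenvalue therefore connects the low-temperature fusion coefficients with the large-gap expansion.

\section{Further questions}
Theorem~\ref{thm:low} keeps the points in a compact set of distinct configurations and gives no rate for the error. Iterating the Ward identities may produce a complete expansion in $1/\beta$. A different problem arises when $\log s$ is comparable to $\beta$. The variance in the previous section is then of order one, and many terms should contribute to \eqref{eq:rho-low}.

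Theorem~\ref{thm:mono} concerns consecutive particles. When the intervals $J_k$ contain free particles, the product $\phi_NQ$ changes sign and the positivity argument in Proposition~\ref{prop:ward} fails. We do not know whether $p_{\beta,\bn}e^{\beta I_\bn}$ satisfies a comparable inequality for $\bn\ne\one$.

\end{document}
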